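\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Prescriptive Analytics for Every Convex Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to prescribe a decision for a given context, along with a budget that covers its actual expected cost with probability $1-b$. The loss is convex and Lipschitz, and the expected cost of each decision, as a function of the context, belongs to a given convex model. For every such model, every known covariate distribution, every sample size and every $b\le 1/8$, we determine up to universal constants the smallest excess of the budget over the optimal cost that can be guaranteed in all decision dimensions. It is the sum of two moduli of continuity. One is the classical modulus that governs prediction. The other is one-sided and measures the price of weighting the data so that the expected cost remains convex. The optimum is attained by a formulation that generates candidate decisions on bootstrap resamples and compares them using a second set of weights. We deduce that an arbitrarily small misspecification of a linear model can rule out prescription while leaving prediction intact, we find a three-term optimal rate for smooth interaction models, and we prove a polynomial gap between efficient and unrestricted formulations.
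\end{abstract}

\section{Introduction}

The loss $L(z,y)$ of a decision $z$ usually depends on a parameter $y$ that is revealed only after the decision is made. When covariates $x$ can be observed beforehand, the relevant problem in a context $x=x_0$ is
\begin{equation}\label{eq:problem}
 c^\star:=\min_{z\in Z}\,c(z,x_0),\qquad c(z,x):=\E[L(z,y)\mid x].
\end{equation}
We take the conditional distribution of $y$ to be a probability kernel defined at every point of a measurable space $\mc X$. The context $x_0$ therefore need not resemble those seen in the past.

This kernel is unknown. In its place we have independent training data $(x_1,y_1),\dots,(x_n,y_n)$, in which $x_i$ has distribution $\mu$ and $y_i$ is drawn from the kernel at $x_i$. A data-driven formulation turns the data into a decision $\hat z$ and a budget $\hat c$. Following \citet{BVP}, we call the event $c(\hat z,x_0)>\hat c$ a \emph{disappointment}. We ask how small the budget can be if disappointments are to be rare, and which formulation achieves it.

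\subsection{Data-Driven Formulations}

Three lines of earlier work bear on this question.

\textit{Estimate-First-Optimize-Later:} \citet{HPB}, \citet{BR} and \citet{BK} minimize a weighted average of the observed losses, with weights supplied by kernel smoothing, nearest neighbors or trees. Nonnegative weights make this a convex problem. For Nadaraya-Watson weights, \citet{SWHH} give asymptotic out-of-sample guarantees, and \citet{WHH} give finite sample guarantees that depend on the decision dimension. \citet{HHL} show that a class of nonnegative weighting schemes cannot exploit smoothness beyond the second order. These results describe particular formulations. They do not say what an arbitrary formulation can achieve.

\textit{Robust-Budget-Minimization:} In the absence of covariates, \citet{VEK} and \citet{BeVP} identify asymptotically least conservative budgets with prescribed disappointment. \citet{BVP} bring covariates into this framework through entropic robust counterparts of local learning methods. Their guarantee concerns bootstrap data, and they leave its transfer to actual out-of-sample data as an empirical observation. We also use the bootstrap, but our guarantees concern the actual cost in \eqref{eq:problem}.

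\textit{Minimax-Prediction:} Estimating $c(z,x_0)$ for one fixed $z$ means estimating a linear functional of a regression function. Over convex models the optimal error is given by a modulus of continuity and is nearly attained by an affine estimator \citep{DL,Don,JN}. Our aim is the corresponding theorem for prescription. It cannot be had by estimating all costs uniformly, since uniform convergence fails for high-dimensional convex problems even without covariates, although such problems remain learnable \citep{SSSS,Fel}.

\subsection{Motivating Example}\label{sec:example}

A retailer has records from cold days, with temperature $x$ uniform on $[-1,0]$, and must stock many products for a hot day $x_0=1$. Suppose that the expected cost of every stocking plan is affine in $x$. The cost of any one plan can then be extrapolated to $x_0$ with error of order $n^{-1/2}$. We will see that a plan with regret of the same order can be found as well.

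Now suppose only that each of these cost functions is within $\zeta>0$ of an affine function. Prediction hardly suffers, as its error becomes $O(n^{-1/2}+\zeta)$. Yet for every $\zeta>0$ and every $n$ there is a convex problem of this kind, of dimension $O(n\zeta^{-2}\log(2/\zeta))$, on which every formulation has constant regret.

The reason is that a convex loss can conceal a cost but cannot conceal a gain. Say that one product is profitable on hot days and costly on cold days. Its cost may enter the loss through a maximum over a random group of products, so that the cold days never single it out. A gain, in contrast, shows up in the subgradients of the loss. The right notion of statistical closeness for prescription is therefore one-sided.

\subsection{Out-of-Sample Performance}

A \emph{problem} is a pair $(Z,L)$ satisfying the following assumption. We write $|\cdot|$ for the Euclidean norm.

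\begin{assumption}[Loss Function]
The set $Z$ is a nonempty compact convex subset of the unit ball of some $\R^d$. The loss $L$ is measurable, takes values in $[-2,2]$, and is convex and $1$-Lipschitz in $z\in Z$.
\end{assumption}

A \emph{model} is any nonempty convex set $\mc H$ of measurable functions $\mc X\to[-1,1]$. A kernel is \emph{admissible} if $c(z,\cdot)\in\mc H$ for all $z\in Z$. Linear, additive, smooth and shape-constrained models are all of this form. A formulation may be randomized and may depend on $Z$, $L$, $\mc H$, $\mu$, $x_0$, $n$ and $b$.

\begin{definition}[Excess and Regret]
A formulation has excess $\epsilon$ at level $b$ if, for every admissible kernel,
\[
 \P\big[\,c(\hat z,x_0)\le \hat c\le c^\star+\epsilon\,\big]\ge 1-b.
\]
It has regret $\epsilon$ at level $b$ if $\P[c(\hat z,x_0)\le c^\star+\epsilon]\ge 1-b$ for every admissible kernel. The minimax excess $\Exc(n,b)$ is the infimum of all $\epsilon$ such that every problem admits a formulation with excess $\epsilon$. The minimax regret $\Reg(n,b)\le\Exc(n,b)$ is defined likewise.
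\end{definition}

To measure computational effort, let $\nabla L(z,y)$ be the subgradient of least norm of $L(\cdot,y)$ on $Z$, so that $|\nabla L|\le1$. A formulation \emph{uses $Q$ queries} if it sees $x_1,\dots,x_n$ and accesses $y_1,\dots,y_n$ only through at most $Q$ adaptive evaluations of $(L(z,y_i),\nabla L(z,y_i))$ with $z\in Z$.

\subsection{Main Contributions}

\begin{enumerate}
\item We characterize $\Exc(n,b)$ and $\Reg(n,b)$ up to universal constants for every convex model (Theorem~\ref{thm:main}). Both are of order $\omega+\omega^+$, where $\omega$ is the classical modulus and $\omega^+$ is a one-sided modulus. The second is dual to a choice of weights, possibly negative, that keep the \emph{expected} cost nearly convex.

\item We attain this bound in Section~\ref{sec:bootstrap} with a bootstrap formulation that uses at most $nb^{-5}$ queries in any dimension. Its optimal dependence on $b$ rests on a finite sample inequality that relates bootstrap resamples to the unknown distribution, even for adaptively chosen decisions.

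\item The matching lower bound in Section~\ref{sec:lower} comes with explicit dimensions. In Section~\ref{sec:examples} we compute both moduli for smooth interaction models, and exhibit problems of dimension far below $n$ on which polynomially many queries cannot attain the statistically optimal rate.
\end{enumerate}

Two qualifications apply throughout. The covariate distribution $\mu$ is treated as known, which strengthens the lower bounds but restricts the upper bound. Also, the characterization is a worst case over problems of all dimensions, and a particular problem may be easier.

\section{Weighted Prescriptions}

Fix $n\ge2$ and $b\in(0,1/8]$, and put $t:=\log(1/b)$ and $\delta:=\sqrt{t/n}$. Let
\[
 \mc G:=\mc H-\mc H,\qquad \mc V:=\operatorname{span}\mc G .
\]
The set $\mc G$ is convex and symmetric, and it contains the difference between the cost functions of any two decisions. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $\mu$. The norm $\|\cdot\|_\infty$ and inequalities between functions refer to all of $\mc X$.

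\subsection{Two Moduli of Continuity}

\begin{definition}[Prediction and Prescription Moduli]
Let $\mc N$ be the set of all $g\in\mc V$ with $\|g\|_\infty\le2$ that can be written as a sum of measurable functions
\begin{equation}\label{eq:N}
 g=g_1+g_2,\qquad \|g_1\|_1\le t/n,\qquad \|g_2\|_2\le 1/\sqrt n.
\end{equation}
The prediction modulus and the prescription modulus are
\begin{align*}
 \omega&:=\sup\{f(x_0): f\in\mc G,\ \|f\|_2\le\delta\},\\
 \omega^+&:=\sup\{f(x_0): f\in\mc G,\ f\le g\text{ for some }g\in\mc N\}.
\end{align*}
\end{definition}

One may think of $f(x)$ as the gain offered by some decision in context $x$. In $\omega$ this gain must be small on the training distribution. In $\omega^+$ it need only lie below a small function, and that function may come from the whole linear span of $\mc G$.

\begin{theorem}[Minimax Prescriptions]\label{thm:main}
For every model $\mc H$, distribution $\mu$, context $x_0$, sample size $n\ge2$ and level $b\in(0,1/8]$,
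\[
 \max\Big\{\frac{\omega}{4},\frac{\omega^+}{32}\Big\}\ \le\ \Reg(n,b)\ \le\ \Exc(n,b)\ \le\ 152\,\omega+76\,\omega^+ .
\]
The upper bound is achieved with at most $nb^{-5}$ queries.
\end{theorem}

The upper bound is proved in Section~\ref{sec:bootstrap} and the lower bound in Section~\ref{sec:lower}. Note that $f/(2\sqrt n)\in\mc G\cap\mc N$ for every $f\in\mc G$. If $\omega^+=0$, all members of $\mc H$ therefore agree at $x_0$ and the theorem is trivial. We assume from now on that $\omega^+\in(0,2]$.

\subsection{Optimal Weights via Convex Duality}

Each modulus is dual to a way of weighting the data.

\begin{definition}[Prescriptive and Predictive Weights]\label{def:weights}
A bounded measurable function $w$ is a prescriptive weight with accuracy $\rho$ if there is a linear functional $\Lambda$ on $\mc V$ such that
\begin{enumerate}
\item[(a)] $\Lambda g\ge0$ for all $g\in\mc V$ with $g\ge0$;
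\item[(b)] $|f(x_0)-\Lambda f|\le\rho$ for all $f\in\mc G$;
\item[(c)] $|\Lambda g-\int wg\,d\mu|\le\rho\|g\|_\infty/2$ for all $g\in\mc V$;
\item[(d)] $\|w\|_2\le\rho\sqrt n$ and $\|w\|_\infty\le\rho n/t$.
\end{enumerate}
A bounded measurable function $v$ is a predictive weight with accuracy $\rho'$ if
\[
 \beta(v)+\delta\|v\|_2+\delta^2\|v\|_\infty\le\rho',\qquad
 \beta(v):=\sup_{f\in\mc G}\Big|f(x_0)-\int vf\,d\mu\Big|.
\]
\end{definition}

Conditions (a) and (c) say that weighting by $w$ nearly preserves the convexity of expected costs in the model. They do not require $w\ge0$. The next result is proved in Appendix~\ref{app:dual}.

\begin{lemma}[Dual Representation]\label{lem:dual}
There is a prescriptive weight with accuracy $\omega^+$ and a predictive weight with accuracy $2\omega$. Conversely, the accuracies of any such weights satisfy $\rho\ge\omega^+/4$ and $\rho'\ge\omega$.
\end{lemma}

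\begin{remark}
Suppose that $\mc V$ contains all bounded measurable functions, as it does when $\mc H$ has an interior point for $\|\cdot\|_\infty$. Applying (a) and (c) to the indicator of $\{w<0\}$ gives $\|\min\{w,0\}\|_1\le\rho/2$. Hence $\max\{w,0\}$ is a prescriptive weight with accuracy $2\rho$. For such models nonnegative prescriptive weights are optimal up to a constant. Section~\ref{sec:smooth} shows that for other models they are not.
\end{remark}

\section{Bootstrap Prescriptions with Contextual Information}\label{sec:bootstrap}

Fix a prescriptive weight $w$ with accuracy $\rho\in(0,2]$ and a predictive weight $v$ with accuracy $\rho'$. We use $w$ to propose decisions and $v$ to compare them. Our resamples keep each observation independently with probability $1/2$, a form of the bootstrap that goes back to \citet{Har}. Put
\[
 m:=\lfloor n/2\rfloor,\qquad \eta:=\frac{2}{n\rho},\qquad \gamma:=\frac\rho4,\qquad N:=\lceil 2tb^{-4}\rceil\le b^{-5}.
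\]
Let $v_0$ be the midpoint of the interval $\{h(x_0)-\int vh\,d\mu:h\in\mc H\}$, whose length is $\beta(v)$. For $\xi=(x,y,u)$ with $u\in Z$, define
\[
 \Gamma(z,\xi):=(1-\gamma)\,w(x)\,\nabla L\big((1-\gamma)z+\gamma u,\,y\big).
\]

\begin{framed}
\textbf{The Bootstrap Formulation}
\begin{enumerate}
\item Draw $u_1,\dots,u_m$ independently and uniformly from $Z$, within its affine hull. Put $\xi_i:=(x_i,y_i,u_i)$.
\item Repeat the following $N$ times with the same $\xi_1,\dots,\xi_m$. Draw independent fair bits $S_1,\dots,S_m\in\{0,1\}$. With $\Pi$ the projection onto $Z$, compute
\[
 z_1=\Pi(0),\qquad z_{i+1}=\Pi\big(z_i-\eta S_i\Gamma(z_i,\xi_i)\big),
\]
and add $\bar z:=\frac1m\sum_{i=1}^m z_i$ to a list of candidates.
\item Let $\hat z$ minimize over this list the estimate
\[
 \tilde c(z):=v_0+\frac1{n-m}\sum_{i=m+1}^n v(x_i)L(z,y_i),
\]
and report the budget $\hat c:=\tilde c(\hat z)+38\rho'$.
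\end{enumerate}
\end{framed}

Validating several candidates is a standard way to raise confidence \citep{SSSS}, and gradient descent on resamples is studied by \citet{CL}. The usual scheme trains on about $t$ disjoint parts of the data, which would replace $1/\sqrt n$ by $\sqrt{t/n}$ in \eqref{eq:N}. Overlapping resamples avoid this loss.

\subsection{Bootstrap Performance}

The following inequality shows that resampling can make up for an unlucky training set. It is in the spirit of reverse hypercontractivity \citep{MOS}, with deletion in place of fresh sampling. We write $P\varphi:=\int\varphi\,dP$.

\begin{theorem}[A Reverse Bootstrap Inequality]\label{thm:reverse}
Let $\xi_1,\dots,\xi_m$ be independent with distribution $P$, and let $S_1,\dots,S_m$ be fair bits independent of each other and of the data. Let $\varphi_i\le\log2$ be a bounded function that depends measurably on $(\xi_j,S_j)_{j<i}$. With $\E_S$ the average over the bits alone, put
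\[
 U_m:=\E_S\exp\Big(\sum_{i=1}^m\big[S_i\varphi_i(\xi_i)-\tfrac12P\varphi_i\big]\Big).
\]
Then $\E\,U_m^{-1/2}\le1$. In particular, $\P[U_m<a^2]\le a$ for every $a>0$.
\end{theorem}

\begin{proof}
The second derivative of $s\mapsto((1+e^s)/2)^{-1/2}$ has the sign of $e^s-2$. This function therefore lies below its tangent $1-s/4$ for $s\le\log2$. For a fixed $\varphi\le\log 2$, the function $W_\varphi:=e^{-P\varphi/2}(1+e^{\varphi})/2$ thus satisfies
\[
 P\big(W_\varphi^{-1/2}\big)\le e^{P\varphi/4}(1-P\varphi/4)\le1.
\]
Define $U_i$ using the first $i$ terms, with $U_0=1$. The ratio $U_i/U_{i-1}$ is a convex combination of the values $W_{\varphi_i}(\xi_i)$ over the possible $(S_1,\dots,S_{i-1})$. Its coefficients depend only on $\xi_1,\dots,\xi_{i-1}$. Convexity of $s\mapsto s^{-1/2}$ now gives $\E[(U_i/U_{i-1})^{-1/2}\mid\xi_1,\dots,\xi_{i-1}]\le1$. The claims follow by induction and Markov's inequality.
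\end{proof}

Let $z^\star$ solve \eqref{eq:problem}, put $r(z):=c(z,x_0)-c^\star$, and let $P$ be the distribution of $\xi_1=(x_1,y_1,u_1)$. Individual weighted losses may be concave. Their mean gradient nevertheless points the right way, as we prove in Appendix~\ref{app:gradient}.

\begin{lemma}[Weighted Gradients]\label{lem:gradient}
For every $z\in Z$ we have $\ip{P\Gamma(z,\cdot)}{z-z^\star}\ge r(z)-3\rho$.
\end{lemma}

\begin{theorem}[Bootstrap Performance of the Candidates]\label{thm:list}
With probability at least $1-b/2$, some candidate satisfies $r(\bar z)\le76\rho$.
\end{theorem}

\begin{proof}
Consider one resample, and let $\varphi_i(\xi):=\ip{\Gamma(z_i,\xi)}{z_i-z^\star}-\eta\,w(x)^2/2$. Projections are nonexpansive and $|\Gamma|\le|w|$, so $|z_1-z^\star|\le1$ and
\[
 |z_{i+1}-z^\star|^2\le|z_i-z^\star|^2-2\eta S_i\varphi_i(\xi_i).
\]
Summing as in \citet{Zin} gives $\sum_iS_i\varphi_i(\xi_i)\le1/(2\eta)=n\rho/4$. By (d) we have $\eta\|w\|_2^2/2\le\rho$. Lemma~\ref{lem:gradient} and the convexity of $r$ then give $\sum_iP\varphi_i\ge m(r(\bar z)-4\rho)$.

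Put $\lambda:=t/(3n\rho)$. Then $\lambda\varphi_i\le2\lambda\|w\|_\infty\le2/3<\log2$, and
\[
 T:=\lambda\sum_{i=1}^m\big[S_i\varphi_i(\xi_i)-\tfrac12P\varphi_i\big]
 \le\frac t{12}-\frac{tm}{6n\rho}\big(r(\bar z)-4\rho\big).
\]
Since $n/3\le m\le n/2$ and $r\ge0$, we always have $T\le5t/12$. If $r(\bar z)>76\rho$, then $T\le-47t/12$.

Let $\pi$ be the probability that $r(\bar z)\le76\rho$ given $\xi_1,\dots,\xi_m$. By Theorem~\ref{thm:reverse} and $b\le1/8$, with probability at least $1-b/4$,
\[
 b^{10/3}\le(b/4)^2\le\E_S\,e^T\le\pi\,b^{-5/12}+b^{47/12}.
\]
In that case $\pi\ge b^{15/4}(1-b^{7/12})\ge b^4$, because $b^{1/4}+b^{7/12}<1$. All $N$ resamples then fail with conditional probability at most $\exp(-Nb^4)\le b^2$. Finally, $b/4+b^2\le b/2$.
\end{proof}

\subsection{Out-of-Sample Disappointment}

\begin{lemma}[Validation]\label{lem:validation}
Consider a list of at most $b^{-5}$ decisions that is independent of $(x_i,y_i)_{i>m}$. With probability at least $1-b/4$, every $z$ in the list satisfies $|\tilde c(z)-c(z,x_0)|\le38\rho'$.
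\end{lemma}

\begin{proof}
Condition on the list and fix $z$ in it. The bias of $\tilde c(z)$ is at most $\beta(v)$. The terms $v(x_i)L(z,y_i)$ have variance at most $4\|v\|_2^2$ and deviate from their mean by at most $4\|v\|_\infty$. Since $n-m\ge n/2$, Bernstein's inequality gives
\[
 |\tilde c(z)-\E\tilde c(z)|\le\sqrt{\frac{8\|v\|_2^2\cdot7t}{n-m}}+\frac{8\|v\|_\infty\cdot7t}{3(n-m)}
 \le11\,\delta\|v\|_2+38\,\delta^2\|v\|_\infty
\]
except with probability $2b^7$. A union bound over the list costs at most $2b^2\le b/4$.
\end{proof}

With probability at least $1-b$, the conclusions of Theorem~\ref{thm:list} and Lemma~\ref{lem:validation} both hold. For the good candidate $\bar z$ we then have
\[
 c(\hat z,x_0)\le\hat c\le\tilde c(\bar z)+38\rho'\le c^\star+76\rho+76\rho'.
\]
The formulation uses at most $nN$ queries. Taking $\rho=\omega^+$ and $\rho'=2\omega$ from Lemma~\ref{lem:dual} proves the upper bound in Theorem~\ref{thm:main}.

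\section{Limits to Prescriptions with Contextual Information}\label{sec:lower}

The prediction modulus is a lower bound by the classical two-point argument, which we give in Appendix~\ref{app:two}.

\begin{proposition}\label{prop:two}
We have $\Reg(n,b)\ge\omega/4$, already for problems of dimension one.
\end{proposition}

For the prescription modulus we make the concealment described in Section~\ref{sec:example} precise. The construction uses a thresholded maximum over a random set of nearly orthogonal directions, a device of \citet{Fel}. He used it to defeat empirical risk minimization. Here one direction is planted in the set, and the resulting cost is combined with a sparse linear gain so that it stays inside the given model and defeats every formulation. The query bound follows the tradition of \citet{NY}.

\begin{theorem}[Concealed Gains]\label{thm:hide}
Let $f\in\mc G$ and $g\in\mc N$ satisfy $f\le g$ and $f(x_0)>0$, with $g=g_1+g_2$ as in \eqref{eq:N}. Choose $\tau\in(0,1/24]$ with $\tau g\in\mc G$, and a positive integer $K\ge(n\|g_2\|_1)^2$.
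\begin{enumerate}
\item[(i)] There is a problem of dimension $O(Kn\tau^{-2}\log(1/\tau))$ on which no formulation has regret $f(x_0)/32$ at level $b$.
\item[(ii)] For every $Q\ge1$ there is a problem of dimension $O(K\tau^{-2}\log(Q/\tau))$ on which no formulation using $Q$ queries has regret $f(x_0)/32$ at level $b$.
\end{enumerate}
The implied constants are universal. In both cases $Z$ is a polytope and $L$ is piecewise linear in $z$.
\end{theorem}

The proof is in Appendix~\ref{app:hide}. A suitable $\tau$ always exists because $\mc G$ is convex and symmetric and spans $\mc V$. The choice $K=n$ is always allowed. Taking the supremum over $f$ gives $\Reg(n,b)\ge\omega^+/32$ and completes the proof of Theorem~\ref{thm:main}.

\section{Examples}\label{sec:examples}

\subsection{Exact and Approximate Linear Models}

\begin{corollary}[Linear Models]
\leavevmode
\begin{enumerate}
\item[(i)] If $\mc H$ is the unit ball for $\|\cdot\|_\infty$ of a linear space of functions, then $\omega/4\le\Exc(n,b)\le304\,\omega$.
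\item[(ii)] Let $\mc X=[-1,1]$, let $\mu$ be uniform on $[-1,0]$, and let $x_0=1$. Let $\mc H$ consist of the measurable functions with values in $[-1,1]$ that are uniformly within $\zeta\in[0,1]$ of an affine function. Then $\omega=O(\delta+\zeta)$. If $\zeta=0$ then $\Exc(n,b)=O(\delta)$, whereas if $\zeta>0$ then $\Reg(n,b)\ge1/32$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $\mc N\subseteq\mc G$. Each $g\in\mc N$ satisfies $\|g\|_2^2=\int g(g_1+g_2)\,d\mu\le2\delta^2+\delta\|g\|_2$, and hence $\|g\|_2\le2\delta$. It follows that $\omega^+\le2\omega$.

In (ii), any $f\in\mc G$ with $\|f\|_2\le\delta$ is uniformly within $2\zeta$ of an affine function $a$ with $\|a\|_2\le\delta+2\zeta$. All norms on affine functions are equivalent, which bounds $\omega$. The case $\zeta=0$ follows from (i). For $\zeta>0$, apply Theorem~\ref{thm:hide} with $f(x)=x$, $g(x)=g_2(x)=\max\{x,0\}$, $\tau=\min\{\zeta,1/24\}$ and $K=1$.
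\end{proof}

These parameters also give the dimension announced in Section~\ref{sec:example}.

\subsection{Smooth Interaction Models}\label{sec:smooth}

Let $\mu$ be uniform on $\mc X=[-1,1]^p$ and let $x_0=0$. Fix integers $s\ge2$ and $1\le k\le p$. Let $\mc H$ consist of the sums of continuous functions of at most $k$ coordinates each, subject to the sum having continuous partial derivatives of orders $0,\dots,s$ bounded by one in absolute value. Thus $k=1$ is the additive model, and $k=p$ imposes smoothness alone. Implied constants below depend on $s$ and $p$. Both corollaries are proved in Appendix~\ref{app:smooth}.

\begin{corollary}[Three-Term Rate]\label{cor:smooth}
For $\log8\le t\le n$, both $\Reg(n,b)$ and $\Exc(n,b)$ are of order
\begin{equation}\label{eq:rate}
 n^{-\frac2{4+k}}+\Big(\frac tn\Big)^{\frac2{2+k}}+\Big(\frac tn\Big)^{\frac s{2s+k}} .
\end{equation}
\end{corollary}

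The first term is the price of finding a good decision in typical data, and it dominates for fixed $b$. The second accounts for rare informative observations that may all be missing. The third is the price of prediction.

\citet{BVP} consider levels of the form $b=e^{-nr}$. For fixed $r\in(0,1]$ and large $n$, the optimal excess at this level is of order $r^{2/(2+k)}+r^{s/(2s+k)}$. When $s>2$ this is of smaller order in $r$ than $r^{2/(4+k)}$, the value obtained by balancing a second-order bias against a deviation bound at level $b$. Our formulation needs exponentially many resamples in this regime.

\begin{framed}
\textbf{Example: Prescriptive Weights for the Additive Model}

For $k=1$ and bandwidth $h=\max\{n^{-1/5},(t/n)^{1/3}\}$, a rate-optimal prescriptive weight is
\[
 w(x)=1+\sum_{j=1}^p\Big(\frac{\mathbf 1\{|x^{(j)}|\le h\}}{h}-1\Big).
\]
\end{framed}

Negative weights are necessary when $k<p$. The set $\mc G$ contains multiples of $1$ and $|x|^2$. By (b) and (c), a nonnegative weight with small accuracy $\rho$ must therefore put mass at least $1/2$ within distance $O(\sqrt\rho)$ of the origin. Cauchy-Schwarz and (d) then force $\rho\gtrsim n^{-2/(4+p)}$.

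Finally, the prescription modulus limits efficient formulations even in dimensions where it does not limit unrestricted ones.

\begin{corollary}[A Computational Gap]\label{cor:gap}
Let $b=1/8$ and $k(s-2)>2s^2$. Fix $A\ge1$ and let $n$ be large. There is a problem of dimension $d=O(A\,n^{2s/(4+k)}\log n)=o(n)$ on which every formulation using $n^A$ queries has regret $\Omega(n^{-2/(4+k)})$. On the other hand, every problem of this dimension admits a formulation using finitely many queries with excess $O(n^{-2/(4+k)-\kappa})$, where $\kappa>0$ depends only on $s$ and $k$.
\end{corollary}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

We use a standard consequence of the Hahn-Banach theorem. A concave function from a normed space to $[-\infty,2]$ that is bounded below near the origin has a continuous supergradient there. Elements of $L^\infty(\mu)$ are represented by functions whose supremum norm equals their essential supremum norm.

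\emph{Prescriptive weights.} On $(\mc V,\|\cdot\|_\infty)$ define the concave function
\[
 \Phi(u):=\sup\{f(x_0):f\in\mc G,\ g\in\mc N,\ f\le g+u\}.
\]
Then $\Phi(0)=\omega^+$. If $\|u\|_\infty\le n^{-1/2}$, the choice $f=0$, $g=-u$ shows that $\Phi(u)\ge0$. Let $\Lambda$ be a supergradient at $0$. For $f\in\mc G$, $g\in\mc N$ and $0\le g'\in\mc V$, taking $u=f-g+g'$ yields
\[
 f(x_0)\le\omega^++\Lambda f-\Lambda g+\Lambda g'.
\]
Scaling $g'$ gives (a). Setting $g=g'=0$ and using symmetry gives (b). Setting $f=g'=0$ gives $|\Lambda g|\le\omega^+$ on $\mc N$.

On $L^1(\mu)$ define the norm
\[
 \|g\|_*:=\inf_{g=g_1+g_2}\max\{n\|g_1\|_1/t,\ \sqrt n\|g_2\|_2\}.
\]
Every $g\in\mc V$ with $\max\{\|g\|_\infty/2,\|g\|_*\}<1$ lies in $\mc N$. The functional $(g,g)\mapsto\Lambda g$ on the diagonal of $\mc V\times L^1(\mu)$ is therefore dominated by the norm $(g,g')\mapsto\omega^+\max\{\|g\|_\infty/2,\|g'\|_*\}$. Extend it by Hahn-Banach to a functional $\Lambda_1g+\Lambda_2g'$ with the same bound. Then
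\[
 |\Lambda_1g|\le\omega^+\|g\|_\infty/2,\qquad
 |\Lambda_2g'|\le\omega^+\min\{n\|g'\|_1/t,\ \sqrt n\|g'\|_2\}.
\]
Hence $\Lambda_2g'=\int wg'\,d\mu$ for some $w$ satisfying (d), and the bound on $\Lambda_1$ is (c).

\emph{Predictive weights.} This part follows \citet{Don}. On $L^1(\mu)$ define the concave function
\[
 \Psi(u):=\sup\{f(x_0):f\in\mc G,\ f=u+g_1+g_2\ \mu\text{-a.e.},\ \|g_1\|_1\le\delta^2,\ \|g_2\|_2\le\delta\}.
\]
It is nonnegative for $\|u\|_1\le\delta^2$. Any $f$ that is feasible at $u=0$ has $\|f\|_2^2\le2\delta^2+\delta\|f\|_2$, so $\|f/2\|_2\le\delta$. Thus $\Psi(0)\le2\omega$. A supergradient $v\in L^\infty(\mu)$ at $0$ satisfies
\[
 f(x_0)-\int vf\,d\mu+\int vg_1\,d\mu+\int vg_2\,d\mu\le2\omega
\]
whenever $f\in\mc G$, $\|g_1\|_1\le\delta^2$ and $\|g_2\|_2\le\delta$. Taking suprema shows that $v$ has accuracy $2\omega$.

\emph{Converse.} Let $f\in\mc G$. If $f\le g\in\mc N$, then (b), (a), (c) and (d) give in turn
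\[
 f(x_0)\le\Lambda f+\rho\le\Lambda g+\rho\le\int wg\,d\mu+2\rho\le4\rho.
\]
If $\|f\|_2\le\delta$, then $f(x_0)\le\beta(v)+\delta\|v\|_2\le\rho'$. \qed

\subsection{Proof of Lemma \ref{lem:gradient}}\label{app:gradient}

We work in the affine hull of $Z$, which we may assume is not a point. Define
\[
 F(z):=\Lambda\big(c(z,\cdot)-c(z^\star,\cdot)\big),\qquad C(z):=\E[w(x)L(z,y)].
\]
For $a\in[0,1]$, the function $a\,c(z,\cdot)+(1-a)c(z',\cdot)-c(az+(1-a)z',\cdot)$ is nonnegative and lies in $\mc V$. Hence $F$ is convex by (a). Since $\|c(z,\cdot)-c(z',\cdot)\|_\infty\le|z-z'|$, condition (c) shows that $F-C$ is $(\rho/2)$-Lipschitz.

By the theorems of Rademacher and Fubini, almost every interior point $z'$ of $Z$ is a point of differentiability of $L(\cdot,y)$ for almost every $(x,y)$. At such a point, dominated convergence gives $\nabla C(z')=\E[w(x)\nabla L(z',y)]$. For $z''\in Z$ and $a\in(0,1]$, we have
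\[
 F(z'')-F(z')\ge\frac{F(z'+a(z''-z'))-F(z')}{a}\ge\frac{C(z'+a(z''-z'))-C(z')}{a}-\rho.
\]
Letting $a\downarrow0$ and applying (b) to $c(z',\cdot)-c(z'',\cdot)\in\mc G$ gives
\[
 r(z')-r(z'')\le\ip{\nabla C(z')}{z'-z''}+2\rho.
\]
For almost every $u\in Z$ we may take $z'=(1-\gamma)z+\gamma u$ and $z''=(1-\gamma)z^\star+\gamma u$. Then $z'-z''=(1-\gamma)(z-z^\star)$. Since $r$ is $1$-Lipschitz, $r(z')-r(z'')\ge r(z)-4\gamma=r(z)-\rho$. Averaging over $u$ proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}

Let $f=h_1-h_2$ with $h_1,h_2\in\mc H$, $\|f\|_2\le\delta$ and $f(x_0)>0$. Take $Z=[-1,1]$, let $y=(x,\sigma)$ with $\sigma\in\{-1,1\}$, and put $L(z,y)=(h_1(x)+h_2(x))/2+\sigma z$. The two kernels with $\E[\sigma\mid x]=\pm f(x)/4$ are admissible because $\mc H$ is convex.

For $|a|\le1/2$, the relative entropy between signs with means $a$ and $-a$ is $a\log\frac{1+a}{1-a}\le8a^2/3$. The laws $\P_+$ and $\P_-$ of the data thus have relative entropy $\mathrm{KL}\le n\|f\|_2^2/6\le t/6$. The Bretagnolle-Huber inequality \citep[Lemma 2.6]{Tsy} gives
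\[
 \P_+[\hat z\ge0]+\P_-[\hat z<0]\ge\tfrac12e^{-\mathrm{KL}}\ge\tfrac12b^{1/6}>2b.
\]
Under one of the two kernels, $r(\hat z)\ge f(x_0)/4$ therefore has probability greater than $b$. \qed

\subsection{Proof of Theorem \ref{thm:hide}}\label{app:hide}

Replace $g_2(x)$ by its projection onto the segment between $0$ and $g(x)$, and replace $g_1$ by $g-g_2$. This increases neither $|g_1|$ nor $|g_2|$, and it ensures that both are at most $2$. Write $[K]=\{1,\dots,K\}$ and set
\[
 q=\tau^2,\quad M=\lceil\tau^{-2n-2}\rceil\quad\text{in case (i)};\qquad
 q=0,\quad M=\lceil(Q+1)\tau^{-2}\rceil\quad\text{in case (ii)}.
\]

\emph{Step 1: Decisions.} Let $D=\lceil4\tau^{-2}\log M\rceil$. There are unit vectors $a_1,\dots,a_M\in\R^D$ with $|\ip{a_j}{a_{j'}}|\le\tau$ for $j\ne j'$. Indeed, for random normalized sign vectors each pair fails with probability at most $2e^{-D\tau^2/2}\le2/M^2$ by Hoeffding's inequality. Define
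\[
 Z:=\big\{K^{-1/2}(z_1,\dots,z_K):z_\ell\in\operatorname{conv}\{a_1,\dots,a_M\}\big\}\subseteq\R^{KD}.
\]
This set lies in the unit ball and has the claimed dimension. If $z_\ell=\sum_j\pi_ja_j$ is a convex combination, then $-\tau\le\ip{a_j}{z_\ell}\le\pi_j+\tau$. Call $j$ \emph{heavy} for $z_\ell$ if $\ip{a_j}{z_\ell}\ge2\tau$. At most $1/\tau$ indices are heavy for any $z_\ell$.

The kernels will be indexed by $\theta\in[M]^K$. Put $\alpha(z):=\frac1K\sum_\ell\ip{a_{\theta_\ell}}{z_\ell}\in[-\tau,1]$.

\emph{Step 2: A concealed cost.} For each $\ell$, let $J_\ell\subseteq[M]$ contain $\theta_\ell$, and let it contain every other index independently with probability $q$. These choices are independent across $\ell$ and of all other randomness. The function
\[
 A(z):=\frac1K\sum_{\ell=1}^K\max\Big\{2\tau,\ \max_{j\in J_\ell}\ip{a_j}{z_\ell}\Big\}
\]
is convex and $1$-Lipschitz in $z$, with values in $[0,1]$. Its $\ell$th term equals $\max\{2\tau,\ip{a_{\theta_\ell}}{z_\ell}\}$ unless $J_\ell$ contains a heavy index other than $\theta_\ell$. That exception has probability at most $q/\tau\le\tau$ and raises the term by at most one. Therefore
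\[
 \Delta(z):=\E A(z)-\alpha(z)\in[0,4\tau].
\]

\emph{Step 3: A visible gain.} Given $x$, put $\nu=|g_2(x)|/4$ and $l=\lceil\nu^2K\rceil\le K$. Draw a set $R\subseteq[K]$ and a sign $\sigma$ according to three exclusive alternatives.
\begin{itemize}
\item With probability $|g_1(x)|/8\le1/4$, make a \emph{full disclosure}: $R=[K]$ and $\sigma=\operatorname{sign}g_1(x)$.
\item If $\nu>0$, then with probability $\frac\nu2\sqrt{K/l}\le1/2$, make a \emph{partial disclosure}: $R$ is a uniform subset of size $l$ and $\sigma=\operatorname{sign}g_2(x)$.
\item Otherwise let $R=\emptyset$ and $\sigma=1$.
\end{itemize}
Let $B(z):=\sigma(K|R|)^{-1/2}\sum_{\ell\in R}\ip{a_{\theta_\ell}}{z_\ell}$, with $B=0$ if $R=\emptyset$. This is a linear function of $z$ of norm at most one. A uniform set of size $l$ gives it mean $\sigma\sqrt{l/K}\,\alpha(z)$. Hence $\E[B(z)\mid x]=g(x)\alpha(z)/8$.

\emph{Step 4: Admissibility.} Write $f=h_1-h_2$ and $\tau g=h_3-h_4$ with $h_1,\dots,h_4\in\mc H$, and let $h_0$ be the average of these four functions. With $y=(x,(J_\ell)_{\ell\in[K]},\sigma,R,(\theta_\ell)_{\ell\in R})$, define
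\[
 L(z,y):=h_0(x)+\frac{g(x)-f(x)}{16}\,A(z)-\frac12B(z).
\]
This is the same function of $(z,y)$ for every $\theta$. Since $0\le g-f\le4$, it is convex and $1$-Lipschitz in $z$ and satisfies $|L|\le2$. Its conditional mean is
\begin{equation}\label{eq:mean}
 c(z,\cdot)=h_0-\frac{\alpha(z)}{16}f+\frac{\Delta(z)}{16}(g-f)
 =h_0-\frac{\E A(z)}{16}(h_1-h_2)+\frac{\Delta(z)}{16\tau}(h_3-h_4).
\end{equation}
Both coefficients in the last expression lie in $[0,1/4]$. So $c(z,\cdot)$ is a convex combination of $h_1,\dots,h_4$, and every $\theta$ gives an admissible kernel.

The decision with $z_\ell=a_{\theta_\ell}$ for all $\ell$ has $\alpha=1$ and $\Delta=0$. Since $\Delta\ge0$ and $g\ge f$, Equation~\eqref{eq:mean} implies
\begin{equation}\label{eq:regret}
 r(z)\ge f(x_0)\,(1-\alpha(z))/16\qquad\text{for all }z\in Z.
\end{equation}

\emph{Step 5: Disclosures are rare.} Draw $\theta$ uniformly from $[M]^K$. Let $\mc E$ be the event that none of the $n$ observations is a full disclosure. Since $1-a\ge e^{-2a}$ on $[0,1/2]$,
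\[
 \P[\mc E]=(1-\|g_1\|_1/8)^n\ge e^{-t/4}=b^{1/4}.
\]
Fix $\ell$. Given $x$, the probability of a partial disclosure with $\ell\in R$ is
\[
 \frac\nu2\sqrt{\frac lK}\le\frac\nu2\Big(\nu+\frac1{\sqrt K}\Big)=\frac{g_2(x)^2}{32}+\frac{|g_2(x)|}{8\sqrt K}.
\]
Its mean is at most $5/(32n)$ by \eqref{eq:N} and the choice of $K$. Conditioning on $\mc E$ multiplies this probability by at most $4/3$. Call $\ell$ \emph{disclosed} if it belongs to the set $R$ of some observation. A union bound gives $\P[\ell\text{ is disclosed}\mid\mc E]\le5/24$.

\emph{Step 6: Undisclosed indices cannot be found.} Condition on the covariates, on the disclosure types, sets and signs of all observations, on $(\theta_{\ell'})_{\ell'\ne\ell}$, and on the internal randomness of the formulation. These are independent of $\theta_\ell$ and of the $n$ sets $J_\ell$. Suppose that $\ell$ is not disclosed. We claim that $\theta_\ell$ is heavy for $\hat z_\ell$ with conditional probability at most $\tau$.

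In case (i), let $I$ be the intersection of the $n$ observed sets $J_\ell$. The likelihood of these sets is the same for every value of $\theta_\ell$ in $I$ and is zero for every other value. Given all the data as well, $\theta_\ell$ is thus uniform on $I$. Moreover, $|I|-1$ is binomial with parameters $M-1$ and $q^n$. The probability in question is at most
\[
 \frac1\tau\,\E\frac1{|I|}=\frac{1-(1-q^n)^M}{\tau Mq^n}\le\tau.
\]

In case (ii), all sets $J_{\ell'}$ are the singletons $\{\theta_{\ell'}\}$. Simulate the formulation with the $\ell$th term of $A$ replaced by the constant $2\tau$, stopping after at most $Q$ queries. The simulated run does not depend on $\theta_\ell$. Its queries and its output together have at most $(Q+1)/\tau$ heavy indices in block $\ell$. If $\theta_\ell$ is not among them, the true and simulated losses agree in a neighborhood of every query. The two runs then coincide, and $\theta_\ell$ is not heavy for $\hat z_\ell$. The probability in question is thus at most $(Q+1)/(\tau M)\le\tau$.

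\emph{Step 7: Conclusion.} Steps 5 and 6 give $\E[\ip{a_{\theta_\ell}}{\hat z_\ell}\mid\mc E]\le2\tau+5/24+\tau$ for every $\ell$. The nonnegative variable $\alpha(\hat z)+\tau$ therefore has conditional mean at most $5/24+4\tau\le3/8$. By Markov's inequality, $\P[\alpha(\hat z)<1/2\mid\mc E]\ge1/4$. Together with \eqref{eq:regret} and $b\le1/8$, this yields
\[
 \P\big[r(\hat z)>f(x_0)/32\big]\ge b^{1/4}/4>b.
\]
The left side is an average over $\theta$, so the inequality holds for at least one admissible kernel. \qed

\subsection{Proof of Corollaries \ref{cor:smooth} and \ref{cor:gap}}\label{app:smooth}

\emph{Upper bounds on the moduli.} Let $\chi$ be a bounded function supported on $[-1,1]$ with integral one. For $h\in(0,1]$ put $\chi_h(a):=2\chi(a/h)/h$, and define
\[
 w_{\chi,h}(x):=\sum_{I\subseteq[p],\,|I|\le k}\ \prod_{j\in I}\big(\chi_h(x^{(j)})-1\big).
\]
Without the restriction $|I|\le k$, this sum would equal $\prod_j\chi_h(x^{(j)})$. Each factor $\chi_h-1$ has mean zero, so the omitted terms are orthogonal to all functions of at most $k$ coordinates. Hence
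\[
 \int w_{\chi,h}\,g\,d\mu=\int g(x)\prod_{j=1}^p\chi_h(x^{(j)})\,d\mu(x)\qquad\text{for all }g\in\mc V.
\]
Also $\|w_{\chi,h}\|_2=O(h^{-k/2})$ and $\|w_{\chi,h}\|_\infty=O(h^{-k})$.

First take $\chi=1/2$ on $[-1,1]$, and let $\Lambda g$ be the average of $g$ over $[-h,h]^p$. Conditions (a) and (c) hold, the latter with zero error. Taylor's theorem gives $|f(0)-\Lambda f|=O(h^2)$ on $\mc G$. So $w_{\chi,h}$ is a prescriptive weight with accuracy $O(h^2+(nh^k)^{-1/2}+t/(nh^k))$. Put
\[
 h_1:=(t/n)^{1/(2+k)},\qquad h_2:=n^{-1/(4+k)},\qquad h_3:=(t/n)^{1/(2s+k)}.
\]
The choice $h=\max\{h_1,h_2\}$ and Lemma~\ref{lem:dual} give $\omega^+=O(h_1^2+h_2^2)$.

Next take $\chi$ with vanishing moments of orders $1,\dots,s-1$. Then $w_{\chi,h}$ is a predictive weight with accuracy $O(h^s+\delta h^{-k/2}+\delta^2h^{-k})$. The choice $h=h_3$ gives $\omega=O(h_3^s)$.

\emph{Lower bounds on the moduli.} Let $x'$ denote the first $k$ coordinates of $x$. Let $\psi:\R^k\to[0,1]$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. For a small constant $a>0$ and $h\in(0,1]$, put
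\[
 f(x):=a(h^2-|x'|^2),\qquad g(x):=ah^2\psi(x'/h).
\]
Then $f\le g$, both $f$ and $h^{s-2}g$ belong to $\mc G$, and
\[
 \|g\|_\infty\le2,\qquad\|g\|_1\le h^{2+k},\qquad\|g\|_2\le h^{2+k/2}.
\]
Thus $g\in\mc N$ for $h=h_1$, with $g_2=0$, and for $h=h_2$, with $g_1=0$. This gives $\omega^+\ge a\max\{h_1^2,h_2^2\}$. For $h=h_3$ we have $\|h^{s-2}g\|_2\le\delta$, which gives $\omega\ge ah_3^s$. Corollary~\ref{cor:smooth} now follows from Theorem~\ref{thm:main}.

\emph{The computational gap.} Apply Theorem~\ref{thm:hide}(ii) to the pair $f,g$ with $h=h_2$, $g_2=g$, $\tau=h^{s-2}/24$ and $Q=n^A$. Since $n\|g\|_1\le h^{-2}$, we may take $K=\lceil h^{-4}\rceil$. The resulting problem has dimension $d=O(Ah^{-2s}\log n)$, and no formulation using $Q$ queries has regret $ah^2/32$ on it. The condition $k(s-2)>2s^2$ implies $k>2s$, so $d\log n=o(n)$.

For the second claim, any $Z$ in the unit ball of $\R^d$ contains a $(1/n)$-net of at most $(3n)^d$ points. Use this net as the candidate list. Apply Lemma~\ref{lem:validation} at the smaller level $e^{-t'}$, where $t'=\log8+d\log(3n)\le n$, with the corresponding predictive weight. The resulting excess is
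\[
 O\big(1/n+(d\log n/n)^{s/(2s+k)}\big).
\]
Up to logarithmic factors, this decays with exponent $\frac{4+k-2s}{4+k}\cdot\frac s{2s+k}$. That exponent exceeds $\frac2{4+k}$ exactly when $k(s-2)>2s^2$. \qed

\end{document}
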